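# Progressive Hiding May Need to Reveal the Cards Exponentially Many Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive hiding learns a team game by showing the agents extra information and charging a penalty $\lambda^t$ for using it. How to choose $\lambda^t$ was left open. For each fixed small $\varepsilon$, we construct two-move common-payoff games of size polynomial in $n$ in which the learned policy earns at most $\varepsilon$ until the penalty has dropped from above $1/\varepsilon$ to below $\varepsilon$ at least $2^n$ times. A periodic schedule reaches payoff $1-\varepsilon$ within $2^n\,\mathrm{poly}(n)$ rounds. We also prove that it is PSPACE-hard to decide whether some schedule reaches $1-\varepsilon$ or none exceeds $\varepsilon$. The results assume the coarsest perfect-recall relaxation and a uniform initial policy. They hold for projected gradient learners with a small common step size, and also when each auxiliary game is solved exactly.

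## 1 Introduction

This paper asks how much can be gained by tuning the penalty in progressive hiding, and how difficult the tuning is.

A team whose members hold private information behaves like a single player who forgets. Counterfactual regret minimization [17] loses its guarantee for such a player. Heymann and Lanctot [8] proposed *progressive hiding* as a remedy. During training, the agents receive extra information and pay a penalty of weight $\lambda^t$ for relying on it. The output is a projection of the trained policy that ignores this information. When the relaxation restores perfect recall, the main theorem of [8] bounds the regret in the penalized game by a sum of local regrets.

That theorem does not say what the output earns in the real game. The authors note that their method is local, suggest a constant penalty found by grid search, and leave the general choice of $\lambda^t$ open. Their motivating picture, a beginner who first plays with the cards face up, points to an improvement: start with a small penalty and raise it slowly.

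We show that in some games this fails however slowly the penalty rises. These games can still be learned, but only if the cards are hidden and shown again exponentially many times.

### 1.1 Contribution

Our main contribution, Theorem 1, turns a Boolean program into a two-move game. Progressive hiding executes the program, and each pass requires a swing of the penalty. No schedule can skip or corrupt a step, and the payoff stays near zero until the program raises a flag. We prove this for the two versions of the algorithm named in the abstract and defined in Section 2.3. There are two consequences.

- A suitable schedule can raise the payoff from $\varepsilon$ to $1-\varepsilon$ in a game where every constant or monotone schedule fails forever. Exponentially many swings can be necessary (Theorem 2).
- Deciding whether a successful schedule exists is PSPACE-hard, even when a near-optimal policy is known in advance (Theorem 3).

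Section 2 gives the setting, and Section 3 discusses earlier work. Section 4 studies a single signal. Section 5 assembles signals into a game and states the theorems. Section 6 discusses their limits. The longer proofs are in the appendix.

## 2 Preliminary

Throughout, $\varepsilon\in(0,1/4]$ is a fixed rational, and the constants in $O(\cdot)$ depend only on $\varepsilon$. We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$.

### 2.1 Signaling Games

There is one team, made of Alice and Bob. Nature draws a *type* and an independent *seed*. Alice observes the type and chooses an action in $[W]$. The type, her action and the seed determine a *signal*. Bob observes only the signal and chooses an action in $[M]$. The common reward $r\in[0,1]$ depends on the type, the signal and the two actions.

A policy that respects these observations is **implementable**. We write $V(\gamma)$ for the expected reward of a policy $\gamma$.

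In the **relaxed game**, Bob also observes Alice's type and action. This is the coarsest refinement of the information map that has perfect recall.

### 2.2 Projector

Let $\mu^t=(\mu_1^t,\mu_2^t)$ be the relaxed policy at round $t$. Its projection $\gamma^t$ keeps Alice's policy. It replaces Bob's policy by its conditional expectation given the signal, computed under $\mu^t$. Every signal in our games has positive probability under every policy, so $\gamma^t$ is well defined.

The auxiliary criterion of [8] is
$$\Phi_t(\mu)=\mathbb E_\mu\Big[r(h)-\lambda^t\sum_{i=1}^2\|\mu_i(h)-\gamma_i^t(h)\|^2\Big],$$
where $h$ is the play and the norm is Euclidean. The output at round $T$ is $\gamma^T$.

### 2.3 Learners and Schedules

We study two versions of progressive hiding. Both start from the uniform policy.

**Gradient version.** This is Algorithm 2 of [8] with online projected gradient ascent [16] as the local learner. At a relaxed information state $g$, Bob receives the vector
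$$r(g,\cdot)-2\lambda^t\big(\mu_2^t(g)-\gamma_2^t(g)\big).$$
For each type and action, Alice receives the conditional expectation of $r-\lambda^t\|\mu_2^t-\gamma_2^t\|^2$. Her own linearized penalty vanishes because $\gamma_1^t=\mu_1^t$. Each learner adds $\eta_t$ times its vector to its policy and projects onto the simplex. A *schedule* is any sequence of pairs with
$$\lambda^t\ge0,\qquad \eta_t>0,\qquad \eta_t(1+2\lambda^t)\le\varepsilon/100 .$$

**Exact version.** Here $\mu^{t+1}$ is the maximizer of $\Phi_t$ given by backward induction. This is Algorithm 1 of [8], run with the penalty and projector of Algorithm 2. A *schedule* is any sequence $\lambda^t>0$. We set $\eta_t=1/(2\lambda^t)$. Alice's update is then a projected gradient step of size $\eta_t$, evaluated with Bob's new policy.

Both versions are deterministic, so statements about all schedules cover adaptive rules too. The penalty need not be bounded.

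A schedule **makes $R$ cycles by round $T$** if there are $2R$ rounds up to $T$ at which, in order, $\lambda^t$ is alternately above $1/\varepsilon$ and below $\varepsilon$.

## 3 Related Works

Progressive hiding descends from progressive hedging [13]. The danger of planning with revealed cards has long been known as strategy fusion [5], and Berker et al. [3] quantify what restoring recall adds to the value of a game. Our *guess* signal below is the standard example of this effect.

Optimizing without perfect recall is NP-hard [9]. Tewolde et al. [15] give imperfect-recall problems on which gradient descent or regret matching converges to a poor value. Anagnostides et al. [2] prove exponential convergence times for follow-the-regularized-leader in potential games. These results do not address what a controller who varies an information penalty can achieve.

For other algorithms, schedules are known to matter. Monotone cooling need not be optimal in simulated annealing [7]. The closest result we know is the combination lock of Agarwal, Goel and Zhang [1, Proposition 16]. For any prescribed sequence of learning rates, they build a nonconvex function on which gradient descent must approximately follow that sequence. Our games have polynomial size, force exponentially many swings, and do so with no limit on the number of rounds.

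Predicting the outcome of an iterative method is often PSPACE-hard. Examples include homotopy methods [6], $k$-means [14] and online gradient descent [4]. Those reductions control one prescribed run. Ours must control the run under every schedule, including schedules that switch while a step is half done.

We borrow three ideas from hardware. Waiting for completion comes from speed-independent circuits [12]. Letting a weak part block a strong one comes from mechanical logic [11]. Advancing a state by a cyclic drive appears in counting metamaterials [10].

## 4 Two-Sided Signals

This section describes the component from which our games are built. Set
$$M=\lceil4/\varepsilon\rceil,\quad D=\frac M{M-1},\quad \sigma=\frac\varepsilon5,\quad c=\frac\varepsilon{100},\quad a=2\eta_t\lambda^t,\quad b=\frac{\eta_t}D .$$
We have $a,b\le c$ in the gradient version and $a=1$ in the exact version. We usually omit the round index, and a prime denotes the next round.

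Each signal has a **stake** $s$. Each relaxed information state of Bob designates some of his actions as correct. The reward is $1$ for a correct action and $1-s$ otherwise.

A signal is **two-sided** if $s\in\{\sigma,1\}$ and its relaxed information states are of two kinds. On *side 0*, only action 1 is correct. On *side 1*, actions $2,\dots,M$ are correct. All states on the same side receive the same updates. Let $e_i$ be Bob's probability of error on side $i$, and let $d=1-e_0-e_1$. Let $\theta_i$ be the conditional probability of side $i$ given the signal, which we call its **share**. The projected policy errs on side $i$ with probability $e_i+\theta_{1-i}d$.

We use an elementary fact about projected gradient steps. Suppose a distribution on $[k]$ and a reward vector are both constant on actions $2,\dots,k$. A step of size $\eta$ preserves this form. It changes the probability of action 1 by $(1-1/k)\eta$ times the reward difference, and clips the result to $[0,1]$. Also, two distributions of this form on $[M]$ whose first coordinates differ by $x$ are at squared distance $Dx^2$.

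In the gradient version, the correct actions on side $i$ therefore have advantage $s-2\lambda^tD\theta_{1-i}d$, and
$$e_i'=e_i+\alpha_i-u_i,\qquad \alpha_i=a\theta_{1-i}d,\qquad u_i=\min(sb,\ e_i+\alpha_i).\tag{1}$$
No clipping at 1 occurs, since $e_i+\alpha_i$ is a convex combination of two probabilities. In the exact version, $e_i'$ minimizes $2sb\,x+(e_i+\alpha_i-x)^2$ over $x\in[0,1]$, which again gives (1).

Alice's update charges side $i$ with Bob's expected loss of reward plus his penalty. Let the **loss** $L_i$ be $2b$ times this charge. With $\phi_\beta(x)=x^2-((x-\beta)^+)^2$,
$$L_i=2sb\,e_i+a\theta_{1-i}^2d^2\quad\text{(gradient)},\qquad L_i=\phi_{sb}(e_i+\alpha_i)\quad\text{(exact)}.\tag{2}$$

We compare each signal with a **reference**, which models a side of share zero facing a side that never errs. It starts from $e=1$ and follows
$$e'=e+\alpha-u,\qquad \alpha=a(1-e),\qquad u=\min(sb,\ e+\alpha).$$
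Its loss $\tau_s$ is $2sb\,e+a(1-e)^2$ in the gradient version and $\phi_{sb}(1)=2u-u^2$ in the exact version. The reference depends only on the stake and the schedule.

We write $\tau=\tau_1$, which is at most 1 in each round. For a per-round quantity $X$ and a finite interval of rounds $I$, we write $X(I)$ for its sum over $I$.

**Proposition 1.** *In both versions, for every schedule and interval $I$:*

1. *If $\lambda^t\ge\varepsilon$ on $I$, then $\tau_\sigma(I)\le\tau(I)/4+O(1)$.*
2. *If $\lambda^t\le1/\varepsilon$ on $I$, then $\tau_\sigma(I)\ge\sigma(1+\varepsilon/16)\,\tau(I)-O(1)$.*
3. *If $\lambda^t=\varepsilon/50$ on $I$, then $\tau_\sigma(I)\ge\tau(I)-O(1)$.*
4. *If $\lambda^t=50/\varepsilon$ on $I$, then $\tau_\sigma(I)\le\sigma(1+\varepsilon/50)\,\tau(I)+O(1)$.*

**Proposition 2.** *In both versions, for every schedule, every two-sided signal of stake $s$ and every interval $I$:*

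1. *We have $e_0+e_1\le e$ in each round, and $0\le L_i(I)\le3\tau(I)+7$.*
2. *If side $i$ has share at most $\delta\le1/2$ throughout $I$, then $L_{1-i}(I)$ and $|L_i(I)-\tau_s(I)|$ are both $O(\delta\tau(I)+1)$.*

In words, a small minority pays the reference loss and a large majority pays almost nothing. By comparing two stakes, Alice can sense whether the penalty is high or low. Neither estimate depends on how fast the schedule changes.

## 5 Hiding and Revealing

### 5.1 Construction

**Programs.** A *program* has bits $y_1,\dots,y_K$, initially zero, and repeats the following *pass* forever:
$$y_i\leftarrow F_i(y_{i'},y_{i''})\qquad\text{for } i=1,\dots,K\text{ in order}.$$
Here $F_i$ is any Boolean function, and the indices $i,i',i''$ are distinct. The last bit $f=y_K$ is the **flag**. We require that it never returns from 1 to 0.

Iterating a Boolean circuit from the zero state is a program of linear size. Use one bit per gate, in topological order, followed by state bits that copy the outputs.

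**Vetoes.** Add control bits $z_0,\dots,z_K$, giving $N=2K+1$ variables in all. A *literal* is a statement $[v=0]$ or $[v=1]$, and $\bar\ell$ is the negation of $\ell$.

A **veto** consists of a *target* literal, a *lead* literal and at most two *condition* literals, all on distinct variables. It is *active* in an assignment if its lead and its conditions are true. A false literal is *enabled* if no veto targeting it is active. We use the following vetoes, for all $i\in[K]$ and $p,q\in\{0,1\}$.

| Target | Lead | Conditions |
|---|---|---|
| $[z_0=p]$ | $[z_K=p]$ | none |
| $[z_i=p]$ | $[z_{i-1}=1-p]$ | none |
| $[y_i=p]$ | $[z_{i-1}=0]$ | none |
| $[y_i=p]$ | $[z_i=1]$ | none |
| $[y_i=1-F_i(p,q)]$ | $[z_i=0]$ | $[y_{i'}=p],\ [y_{i''}=q]$ |
| $[z_i=1]$ | $[y_i=1-F_i(p,q)]$ | $[y_{i'}=p],\ [y_{i''}=q]$ |

**Proposition 3.** *Start from the all-zero assignment $S_0$ and repeatedly make an enabled literal true. Exactly one literal is enabled at each step, so this defines a sequence $S_0,S_1,\dots$. It executes each pass as follows: $z_0$ rises; for each $i$, the bit $y_i$ is corrected if necessary and $z_i$ rises; then $z_0,\dots,z_K$ fall in order.*

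*Call a literal **idle** at step $j$ if it is false in both $S_j$ and $S_{j+1}$. Each idle literal is the target of a veto that is active in $S_j$ and whose conditions remain true in $S_{j+1}$.*

*Proof.* By induction, the control word is a block of ones followed by a block of zeros, or the reverse. The first two rows then veto every control flip but the next one in the stated order. The next two rows freeze $y_i$ unless $(z_{i-1},z_i)=(1,0)$.

Suppose $(z_{i-1},z_i)=(1,0)$. If $y_i$ is incorrect, its flip is enabled and the last row blocks $z_i$. If $y_i$ is correct, the fifth row blocks it and the rise of $z_i$ is enabled. The conditions used concern the inputs of instruction $i$, which neither flip changes. ∎

**The game.** Let $\rho=1/(QN)$, where $Q$ is a sufficiently large integer depending only on $\varepsilon$. Set
$$\kappa=\rho^7,\qquad \pi=\frac{\varepsilon}{4(N+2)},\qquad W=\Big\lceil\frac1{\pi\kappa\rho^3}\Big\rceil .$$
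Set $k_{z_0}=\sigma(1+\varepsilon/32)$, and $k_v=1/2$ for every other variable $v$. Alice has three kinds of types.

- Each variable $v$ is a type of probability $\pi$. Action 1 stands for $[v=1]$, and all other actions stand for $[v=0]$.
- There are two *background* types, one per side, each of probability $\pi$. Their actions all have the same effect.
- There are $M$ *main* types, each of probability $(1-\varepsilon/4)/M$.

A literal or background type of **weight** $w$ at a signal produces that signal with probability $\kappa w$. The two-sided signals and their weights are as follows.

| Signal | Stake | Side 0 | Side 1 |
|---|---|---|---|
| one for each veto | $1$ | target: $1$; negation of each condition: $\rho$; background: $\rho^6$ | lead: $\rho^2$ |
| *probe* of $[v=1]$ | $\sigma$ | $[v=1]$: $1/10$ | background: $1/\rho$ |
| *probe* of $[v=0]$ | $1$ | $[v=0]$: $k_v/10$ | background: $1/\rho$ |
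| *door* | $1$ | main types (see below); background: $\rho^3$ | $[f=0]$: $\rho^2$ |

There is also a *guess* signal of stake 1, at which the only correct action for main type $i\in[M]$ is $i$. At a main type, action 1 produces the door with probability $1-\rho$ and the guess with probability $\rho$. Every other action produces the guess with probability $1-\varepsilon/4$.

All remaining probability goes to a *null* signal of stake 0, where Bob stays uniform and nothing is lost. The probabilities have a common denominator polynomial in $K$, so a uniform seed of polynomial range realizes them. The whole game can be written down in polynomial time.

**Interpretation of the game.** A main type can earn a high real payoff only through the door. The literal $[f=0]$ is already established there, with the opposite convention. Under any penalty, breaking that convention looks no better than guessing. The door therefore stays unused until the flag rises.

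### 5.2 Properties

**Theorem 1.** *In the game built from a program with $K$ bits, the implementable policy that always plays action 1 earns at least $1-\varepsilon$. The following statements hold for both versions in Section 2.3.*

1. *If the flag never rises, then $V(\gamma^T)\le\varepsilon$ for every schedule and every $T$.*
2. *If the flag rises in pass $R+1$, then every schedule with $V(\gamma^T)>\varepsilon$ makes $R$ cycles by round $T$.*
3. *If the flag rises in pass $R+1$, then a periodic schedule alternating between $50/\varepsilon$ and $\varepsilon/50$, with period $O(K^8)$, reaches $V(\gamma^T)\ge1-\varepsilon$ within $O(K(R+1))$ periods.*

**Proof Sketch for Theorem 1.** A vetoed literal is in the minority at one signal, so it pays about $\tau$. A probe costs at most about $0.3\tau$. No schedule can therefore move a vetoed variable.

The one enabled variable follows its probes. A high penalty raises it, and a low penalty lowers it. If the schedule reverses midway, that variable simply moves back. In every pass, raising $z_0$ needs a penalty above $1/\varepsilon$, and lowering $z_K$ needs one below $\varepsilon$. Appendix C gives the full proof.

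**Theorem 2.** *For every $n\ge1$, there is a signaling game of size $\mathrm{poly}(n)$ with the following properties, for both versions in Section 2.3. Every schedule with $V(\gamma^T)>\varepsilon$ makes $2^n$ cycles by round $T$. A periodic schedule reaches $V(\gamma^T)\ge1-\varepsilon$ for some $T\le2^n\,\mathrm{poly}(n)$.*

*Proof.* Apply Theorem 1 to a binary counter that stops at $2^n$ and raises the flag in the next pass. ∎

In particular, take any constant penalty and admissible steps proportional to $1/\sqrt t$. The local learners are then no-regret, so Theorem 2 of [8] gives a vanishing bound on the auxiliary regret. Yet every output is at least $1-2\varepsilon$ below the optimum.

**Theorem 3.** *For either version in Section 2.3, it is PSPACE-hard to distinguish signaling games in which some schedule reaches payoff $1-\varepsilon$ from those in which no schedule ever exceeds $\varepsilon$. This holds even when an implementable policy of payoff at least $1-\varepsilon$ is supplied.*

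*Proof.* Take a polynomial-space Turing machine with an absorbing accepting state, together with an input. Encode configurations by their bitwise difference from the initial one. One step of the machine is a circuit of polynomial size. Iterate it by a program whose flag records acceptance, and apply parts 1 and 3 of Theorem 1. ∎

A signaling game has a deterministic optimal policy, so comparing its optimum with a threshold is in NP. Unless NP equals PSPACE, deciding whether the algorithm can be tuned is therefore harder than solving the game.

## 6 Discussion

The regret guarantee of progressive hiding cannot be turned into a general payoff guarantee by a constant penalty, a rising penalty, or polynomially many swings. The same examples show that revealing information again can succeed where all of those fail.

**Limitation.** The results are worst-case, and the polynomials are large. The proofs use the uniform start, the coarsest perfect-recall relaxation and the projector that follows the current policy. They do not cover regret matching or entropic learners, which are used in the experiments of [8], or larger gradient steps.

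**Further work.** Those learners store past rewards, which Proposition 2 does not account for, and it would be interesting to extend it to them. We also do not know whether the existence of a successful schedule is decidable when the iterates are kept in exact arithmetic.

## A Proof of Proposition 1

All sums are over $I$. Let $H=\sum b$ and $\nu=a/b=2D\lambda^t\in[2\lambda^t,4\lambda^t]$. In both versions, each round satisfies
$$\tau\ge\min_{x\ge0}\{2bx+a(1-x)^2\}=b\,\psi(\nu),\tag{3}$$
where $\psi(\nu)=\nu$ for $\nu\le1$ and $\psi(\nu)=2-1/\nu$ otherwise. We will also show that
$$\sum u\le\tau(I)+2\ \text{ for either stake},\qquad \tau_\sigma(I)\le2(1+c)\sigma H+O(1).\tag{4}$$

Parts 1 and 4 follow from these bounds. In part 1, (3) gives $\tau(I)\ge2\varepsilon H$, and $(1+c)\sigma/\varepsilon\le1/4$. In part 4, it gives $\tau(I)\ge(2-c)H$, and $2(1+c)/(2-c)\le1+2c$.

It remains to prove (4) and parts 2 and 3. In part 2 we have $b\ge\varepsilon a/4$. In part 3 we have $a\le\sigma b/2$.

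**Exact version.** Here $u=\min(sb,1)$ and $u\le\tau_s\le2u$, which gives (4). In part 3, $\tau_\sigma=\tau=1$ in each round. In part 2, if $b\le1$, then
$$\frac{\tau_\sigma}{\tau}=\sigma\Big(1+\frac{(1-\sigma)b}{2-b}\Big)\ge\sigma\Big(1+\frac\varepsilon{16}\Big).$$
For $b\ge1$, we have $\tau=1$ and $\tau_\sigma$ is nondecreasing in $b$, so the bound persists.

**Gradient version.** For stake $s$, put $A_s=\sum\alpha$ and $B_s=\sum sb\,e$. Telescoping gives $|A_s-\sum u|\le1$. Since $sb\,e\le u$, we also have $B_s\le A_s+1$. In each round,
$$\tau_s=\alpha+sb\,e+(sb-u)e+\tfrac12(\alpha-u)^2-\tfrac12(e'^2-e^2).$$
If $u<sb$, then $e\le u$. Hence $0\le(sb-u)e\le cu$. Also $(\alpha-u)^2\le c(\alpha+u)$. Summing yields
$$A_s+B_s-1\le\tau_s(I)\le(1+2c)A_s+B_s+1.\tag{5}$$

Use superscripts for the stake. The map $e\mapsto e+a(1-e)$ is nondecreasing, so $e^{(\sigma)}\ge e^{(1)}$ in every round. It follows that $\alpha^{(\sigma)}\le\alpha^{(1)}$ and $u^{(\sigma)}\ge\sigma u^{(1)}$. Therefore
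$$\sigma A_1-2\le A_\sigma\le A_1 .$$
Together with $A_\sigma\le\sigma H+1$, $B_\sigma\le\sigma H$ and (5), this proves (4).

For part 2, observe that
$$B_\sigma/\sigma-B_1=\sum b\,(e^{(\sigma)}-e^{(1)})\ge\tfrac\varepsilon4(A_1-A_\sigma).$$
Then (5) gives
$$\frac{\tau_\sigma(I)}\sigma-\tau(I)\ \ge\ \frac{A_\sigma}\sigma+\frac\varepsilon4(A_1-A_\sigma)-(1+2c)A_1-O(1)\ \ge\ \Big(\frac\varepsilon4(1-\sigma)-2c\Big)A_1-O(1).$$
The last coefficient is at least $\varepsilon/5$, and $\tau(I)\le3A_1+2$. Part 2 follows.

For part 3, $a\le\sigma b$ implies $\tau_\sigma\ge a$ in each round, while $\tau(I)\le\sum a+2B_1$. At stake 1 we have $e'\le(e-b/2)^+$, so $e-e'\ge be/2$. Hence $B_1\le2$. ∎

## B Proof of Proposition 2

Initially $e_0+e_1=e=1$. Suppose $E=e_0+e_1\le e$ in some round. Then $d\ge0$ and
$$(e_0+\alpha_0)+(e_1+\alpha_1)=E+a(1-E)\le e+\alpha .$$
Thus $u_i\le u$. The inequality $(x-\beta)^++(y-\beta)^+\le(x+y-\beta)^+$, valid for $x,y,\beta\ge0$, gives $E'\le e'$.

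Put $U_i=u_i(I)$, so that $|U_i-\alpha_i(I)|\le1$. In both versions, (2) gives $L_i\le2u_i+\alpha_i$. By (4),
$$L_i(I)\le3U_i+1\le3\tau(I)+7 .$$
This proves part 1.

For part 2, the equations are symmetric, so assume $\theta_1\le\delta$. Then $\alpha_0\le2\delta\alpha_1$, and
$$U_0\le2\delta(U_1+1)+1=O(\delta\tau(I)+1).$$
This bounds $L_0(I)$. It remains to prove that $|L_1(I)-\tau_s(I)|=O(U_0+1)$.

In the exact version, $e_1+\alpha_1=1-(e_0+\alpha_0)$, and the slope of $\phi_{sb}$ on $[0,1]$ lies between 0 and $2\min(sb,1)$. Hence $0\le\tau_s-L_1\le2u_0$.

In the gradient version, let $h=e-e_0-e_1\in[0,1]$. We have
$$h'-h=-ah+u_0+u_1-u\le u_0-ah .$$
Therefore $\sum ah\le U_0+1$ and $\sum|h'-h|\le2U_0+1$. Substituting $d=1-e+h$ in (2) gives
$$L_1-\tau_s=2(e'-e)h-2(sb-u)h+ah^2-2sb\,e_0-a(1-\theta_0^2)d^2 .$$
Each of the five terms sums to $O(U_0+1)$ in absolute value:

- For the first, write $(e'-e)h=e'h'-eh-e'(h'-h)$.
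- For the second, $u<sb$ forces $e'=h'=0$, so $(sb-u)h\le|h'-h|$.
- For the others, use $ah^2\le ah$, $\ sb\,e_0\le u_0$ and $a(1-\theta_0^2)d^2\le2\alpha_0$. ∎

## C Proof of Theorem 1

The constants in $O(\cdot)$ in the estimates below do not depend on $Q$. We can therefore make $N\rho=1/Q$ as small as needed.

### C.1 Costs of Literals

Let $x_\ell$ be the probability that Alice plays literal $\ell$ at its type. Let the *cost* $C_\ell$ be the sum, over all signals, of the weight of $\ell$ times the loss of its side. By the fact on projected steps in Section 4,
$$x_\ell'=\operatorname{clip}_{[0,1]}\big(x_\ell+\bar\kappa\,(C_{\bar\ell}-C_\ell)\big),\qquad \bar\kappa=(1-1/W)D\kappa/2\in[\kappa/4,\kappa].\tag{6}$$

The *mass* of a side is its probability divided by $\pi\kappa$. A literal of weight $w$ contributes $wx_\ell$, and a background of weight $w$ contributes $w$.

A veto is **closed** in a round if its side 0 has share at most $4\rho$. It is **open** if its side 1 has share at most $4\rho$. A literal is **free** if all vetoes targeting it are open. In particular, $x_\ell\ge1/4$ implies that $\ell$ is free.

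Put $P_{[v=1]}=\tau_\sigma/10$ and $P_{[v=0]}=k_v\tau/10$. Write $\mathrm{Err}(I)$ for a quantity that is $O(N\rho\,\tau(I)+N)$. A literal has share at most $\rho$ at its probe. Apart from its probe and the vetoes targeting it, its weights are at most $\rho$. There are $O(N)$ signals. Proposition 2 therefore gives the following estimates on every interval $I$.

- **(C1)** Always, $P_\ell(I)-\mathrm{Err}(I)\le C_\ell(I)\le O(N)(\tau(I)+1)$.
- **(C2)** If $\ell$ is free throughout $I$, then $C_\ell(I)\le\min\{P_\ell(I),\ 0.3\,\tau(I)\}+\mathrm{Err}(I)$.
- **(C3)** If one veto targeting $\ell$ is closed throughout $I$, then $C_\ell(I)\ge\tau(I)-\mathrm{Err}(I)$.

We also need a drift bound. Suppose that $g\ge0$ and that $C_\ell(I)-C_{\bar\ell}(I)\ge g\tau(I)-O(N)$ on every subinterval $I$ of $[t,t')$. Then
$$x_\ell^{t'}\le\big(x_\ell^t-\bar\kappa g\,\tau([t,t'))\big)^++\rho^6.\tag{7}$$
Indeed, with $\Delta=\bar\kappa(C_{\bar\ell}-C_\ell)$, unrolling $x_\ell'\le(x_\ell+\Delta)^+$ gives
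$$x_\ell^{t'}\le\max\Big\{x_\ell^t+\Delta([t,t')),\ \max_{t<t''\le t'}\Delta([t'',t'))\Big\},$$
and $\bar\kappa\cdot O(N)\le\rho^6$.

### C.2 Every Schedule Follows the Program

Let $m_j$ be the literal that is true in $S_j$ and false in $S_{j+1}$. Set $t_0=1$. Let $t_{j+1}$ be the first round after $t_j$ with $x_{m_j}\le\rho^3$, or infinity if there is none. **Stage** $j$ is the interval $[t_j,t_{j+1})$. A round $t\ge t_j$ is *early* for this stage if $\bar\kappa\,\tau([t_j,t))<2\rho^3$, and *late* otherwise.

**Lemma 1.** *Under any schedule, suppose $t_j$ is finite. At round $t_j$, every literal false in $S_j$ has probability at most $\rho^3$. For every literal $\ell$ idle at step $j$ and every round $t$ with $t_j\le t\le t_{j+1}$,*
$$x_\ell^t\le\big(\rho^3-\tfrac12\bar\kappa\,\tau([t_j,t))\big)^++\rho^6.\tag{8}$$
*Moreover, $\bar m_j$ is free in every late round of stage $j$.*

*Proof.* The first claim holds for $j=0$ because $1/W\le\rho^3$. Assume it for $j$. By (6) and (C1), every early round satisfies
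$$x_{m_j}\ge1-\rho^3-O(N)(2\rho^3+\kappa)\ge\tfrac12 .$$
In particular, $t_{j+1}$ is late if it is finite.

We prove (8) by induction on $t$, for all idle literals together. Assume it for the rounds in $[t_j,t)$. Fix an idle $\ell$ and take the veto given by Proposition 3. The negations of its conditions are idle. Its lead is either $m_j$ or the negation of an idle literal. On $[t_j,t)$, its masses are bounded as follows.

- In an early round, side 0 has mass at most $(\rho^3+\rho^6)(1+2\rho)+\rho^6\le2\rho^3$. Side 1 has mass at least $\rho^2/2$.
- In a late round, side 0 has mass at most $3\rho^6$. Side 1 has mass at least $\rho^5$, since the stage has not ended.

The veto is thus closed throughout $[t_j,t)$. Also $\bar\ell$ is free there, since $x_{\bar\ell}\ge1/2$. By (C2) and (C3), $C_\ell(I)-C_{\bar\ell}(I)\ge\tau(I)/2-O(N)$ on every subinterval. Now (7) gives (8) at round $t$.

Applying (8) at the late round $t_{j+1}$ gives the first claim for $j+1$.

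Finally, consider a late round of the stage and a veto targeting $\bar m_j$. This veto is inactive in $S_j$, and its other literals concern variables that do not change at step $j$. If its lead is false, side 1 has mass at most $\rho^8$, against at least $\rho^6$. If a condition is false, side 0 has mass at least $\rho/2$, against at most $\rho^2$. In both cases the veto is open. ∎

### C.3 Progress Requires Cycles

A **high phase** is an interval with $\lambda^t=50/\varepsilon$ and $\sum b\ge\rho^{-8}$. A **low phase** is defined in the same way with $\lambda^t=\varepsilon/50$.

**Lemma 2.**

1. *A completed stage that raises $z_0$ contains a round with $\lambda^t>1/\varepsilon$. A completed stage that lowers $z_K$ contains a round with $\lambda^t<\varepsilon$.*
2. *A stage that raises a variable and is in progress at the start of a high phase is complete at the end of that phase. The same holds for a stage that lowers a variable and a low phase.*

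*Proof.* Write $m=m_j$.

For part 1, one round changes $x_{\bar m}$ by $O(N\kappa)<1/20$. A completed stage therefore contains an interval $[t,t')$ on which $x_{\bar m}\in[1/4,3/4]$, with $x_{\bar m}^t\le0.3$ and $x_{\bar m}^{t'}>3/4$. Both $m$ and $\bar m$ are free on this interval.

Suppose the stage has no round of the stated kind. Parts 2 and 1 of Proposition 1, respectively, give
$$P_{\bar m}(I)-P_m(I)\ge g\tau(I)-O(1)$$
on every subinterval, with $g=\sigma\varepsilon/320$ for $z_0$ and $g=1/40$ for $z_K$. By (C1) and (C2), $C_{\bar m}(I)-C_m(I)\ge-O(N)$. Then (7) gives $x_{\bar m}^{t'}\le0.3+\rho^6$, a contradiction.

For part 2, we may assume that the whole phase lies in the stage. Recall that $\sigma(1+\varepsilon/32)\le k_v\le1/2$. Parts 4 and 3 of Proposition 1 give
$$P_m(I)-P_{\bar m}(I)\ge2g\tau(I)-O(1)$$
on subintervals of the phase, for some $g>0$ depending only on $\varepsilon$. In late rounds $\bar m$ is free, so there $C_m(I)-C_{\bar m}(I)\ge g\tau(I)-O(N)$.

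By (3), the sum of $\tau$ over the phase is at least $\varepsilon\rho^{-8}/25$. Early rounds contribute at most $8\rho^{-4}+1$. The late rounds therefore contribute more than $1/(\bar\kappa g)$. By (7), $x_m\le\rho^6$ after the phase. ∎

### C.4 The Door

By symmetry and induction, all main types play action 1 with the same probability $\xi$. At the guess signal, the projected policy stays uniform, and Bob has the same error $e_G$ in every relaxed state. Put $d_G=1-1/M-e_G$, which starts at zero and stays nonnegative. The computation of Section 4 gives
$$e_G'=(e_G+ad_G-b)^+,\qquad L_G=2be_G+ad_G^2\ \text{ (gradient)},\qquad L_G=\phi_b(1-1/M)\ \text{ (exact)}.$$

In this subsection, $e_i,\theta_i,d,L_i$ refer to the door. Before clipping, $\xi$ changes by
$$\frac{\bar\kappa}\kappa\Big[(1-\varepsilon/4-\rho)L_G-(1-\rho)L_0\Big].\tag{9}$$

**Lemma 3.**

1. *If $x_{[f=0]}\ge1/2$ in all rounds before $T$, then $V(\gamma^T)\le\varepsilon$.*
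2. *If $x_{[f=0]}\le2\rho^3$ throughout a low phase and in the next round $T$, then $V(\gamma^T)\ge1-\varepsilon$.*

*Proof.* For part 1, let $\delta=4\rho\le1/M$ and
$$Z=\delta(1-e_0)+(1-\delta)e_1=e_1+\delta d .$$
We show by induction that, up to round $T$,
$$\xi\le1/W,\qquad Z\le1/M,\qquad e_0\ge e_G .$$
All three hold initially with equality. Assume them in a round before $T$. Side 0 of the door has mass at most $2\rho^3$, and side 1 has mass at least $\rho^2/2$. Hence $\theta_0\le\delta$.

If $e_1'=0$, then $Z'\le\delta\le1/M$. Otherwise (1) gives
$$Z'-Z\le ad(\theta_0-\delta)-(1-2\delta)b\le0 .$$

The projected policy plays action 1 at the door with probability $e_1+\theta_0d\le Z\le1/M$. It therefore errs on side 0 with probability at least $1-1/M$, and
$$e_0+\alpha_0\ge(1-a)e_G+a(1-1/M)=e_G+ad_G .$$
This gives $e_0'\ge e_G'$. In the exact version it also gives $L_0\ge L_G$.

In the gradient version, compare the guess with the reference of stake 1:
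$$d_G'=\min\{1-1/M,\ (1-a)d_G+b\},\qquad 1-e'=\min\{1,\ (1-a)(1-e)+b\}.$$
Both sequences start at zero, so $d_G\le1-e$. Proposition 2 gives $1-e\le d$. Thus $L_0\ge(1-\delta)^2L_G$.

In both versions (9) is nonpositive, which completes the induction.

The policy $\gamma^T$ is rewarded only if the type is not main, or a main type plays action 1, or a main type produces the null signal, or a uniform guess is correct. Hence
$$V(\gamma^T)\le\frac\varepsilon4+\frac1W+\frac\varepsilon4+\frac1M\le\varepsilon .$$

For part 2, side 1 of the door has mass at most $2\rho^5$, so $\theta_1\le2\rho^2$. In a low phase $a\le b/2$. Each of $e_0,e_1,e_G$ therefore falls by at least $b/2$ per round until it reaches zero, where it stays. All three vanish once the sum of $b$ reaches 2.

From then on, both versions have $L_G=a(1-1/M)^2$ and $L_0=a\theta_1^2$. By (9), $\xi$ grows by at least $a/8$ per round until it reaches 1. The remaining rounds have $\sum a\ge\varepsilon\rho^{-8}/25-2\ge8$, so $\xi=1$ at round $T$. At that round the projected policy is correct on side 0 of the door with probability $\theta_0$. Thus
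$$V(\gamma^T)\ge(1-\varepsilon/4)(1-\rho)(1-2\rho^2)\ge1-\varepsilon .\qquad∎$$

### C.5 Conclusion of the Proof

Always playing action 1 earns at least $(1-\varepsilon/4)(1-\rho)\ge1-\varepsilon$.

The literal $[f=1]$ is idle in every stage before the one that raises the flag. By Lemmas 1 and 3, the payoff is at most $\varepsilon$ until that stage begins. This proves part 1.

If the flag rises in pass $R+1$, then $R$ passes are complete when that stage begins. Each pass starts by raising $z_0$ and ends by lowering $z_K$. By Lemma 2, each contributes one cycle. This proves part 2.

For part 3, alternate high and low phases. In the gradient version, use the constant step $\eta=c/(1+100/\varepsilon)$. In both versions $b$ is bounded below by a constant depending only on $\varepsilon$, so a phase needs $O(\rho^{-8})=O(K^8)$ rounds.

By Lemma 2, each period completes at least one stage. A pass has at most $3K+2$ stages, so the flag has risen after $(3K+2)(R+1)$ periods. From then on $[f=0]$ is idle, and Lemma 1 gives $x_{[f=0]}\le2\rho^3$. By Lemma 3, the next low phase brings the payoff to at least $1-\varepsilon$. ∎
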